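\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand\xx{\boldsymbol{x}}
\newcommand\yy{\boldsymbol{y}}
\newcommand\ww{\boldsymbol{w}}
\newcommand\PP{\boldsymbol{P}}
\newcommand\MM{\mathcal{M}}

\begin{document}

\title{Rock-Paper-Scissors, Recurrence and \\ the Dirichlet Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mai, Panageas, Ratcliff, Vazirani and Yunker studied $n\geq 3$ species playing a rock-paper-scissors game whose payoffs shift in favor of the rare species. They showed that, for feedback strength $\mu>0$, almost every trajectory keeps coming back arbitrarily close to its starting point. We give a proof consisting of one short divergence computation in the original variables. It shows that the dynamics preserves the probability distribution in which the population is uniform and the environment is an independent Dirichlet vector, so Poincar\'e's theorem applies directly. We also settle the endpoint $\mu=0$, which the model allows and the original argument does not cover: there, almost every trajectory is recurrent if and only if $n$ is odd.
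\end{abstract}

\section{Introduction}

A population changes the environment it lives in, and with it the payoffs of the game it plays. Weitz et al.\ \cite{weitz} showed that such feedback can produce lasting oscillations in games with two strategies. Mai et al.\ \cite{mai} (see also \cite{maiEC}) carried the idea over to rock-paper-scissors (RPS) with $n$ species. In their model a population vector $\xx$ and a vector $\ww$ of environmental weights follow two replicator dynamics, coupled with strength $\mu$. Their main theorem says that almost every initial state is \emph{recurrent}: its trajectory visits each of its neighborhoods at arbitrarily late times.

The proof in \cite{mai} follows a plan used for static zero-sum games by Piliouras and Shamma \cite{ps}; see also Akin and Losert \cite{akin} and Boone and Piliouras \cite{boone}. The plan has four steps. One passes to logarithmic coordinates, shows that the transformed flow preserves volume, bounds its orbits by a constant of motion, and transfers the conclusion of Poincar\'e's theorem back to the simplex. The third step is needed because the preserved volume is infinite. Skoulakis et al.\ \cite{skoulakis} later derived the theorem, for $\mu>0$, by a reduction to rescaled zero-sum polymatrix games, which they analyze by the same four steps.

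The earlier work closest in method to this note is that of Legacci, Mertikopoulos and Pradelski \cite{legacci}. They prove recurrence in harmonic games without leaving the strategy space, by showing that its Shahshahani volume is finite and invariant. The idea of working with a finite measure on the strategy space thus appears in their paper. Their theorem does not cover the present model, where the population also plays against itself, and their measure is not invariant here unless $\mu=1$ (see Section \ref{sec:discussion}).

\smallskip
\noindent
\textbf{Our techniques:} We show that the dynamics preserves the measure with density
\[
\rho=(w_1w_2\cdots w_n)^{\mu-1}.
\]
Both payoff matrices have zero diagonal, so no variable appears in its own growth rate. The check therefore amounts to differentiating $x_i$ and $w_i^{\mu}$ and adding the results (Lemma \ref{lem:invariant}). For $\mu>0$ the measure is finite, and Poincar\'e's theorem gives the result of Mai et al.\ (Theorem \ref{thm:main}). There is no change of coordinates, no bound on the orbits and no reduction to another game.

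Invariant densities of this shape have a long history. Kerner \cite{kerner} introduced Gibbs ensembles for conservative Volterra systems, and $\rho$ is the analogue for this model. Monomial multipliers are standard Dulac functions in population dynamics \cite{hs}, and Hofbauer and Imhof \cite{hi} found invariant Dirichlet densities for stochastic replicator dynamics. The cancellation that ends our computation is the one behind the constant of motion of \cite{mai}. Our observation is that this cancellation already yields a finite invariant measure, so the rest of their argument can be dropped.

The standing assumption in \cite{mai} is $\mu\geq 0$, but at $\mu=0$ their constant of motion gives no control of $\ww$. We treat this endpoint separately (Theorem \ref{thm:zero}). The statement remains true there for odd $n$ and is false for even $n$.

\subsection{Model}
\subsubsection{Classic RPS}
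Fix $n\geq 3$ and read indices modulo $n$. In the RPS game, species $i$ beats species $i-1$ and loses to species $i+1$. The payoff matrix $\PP$ thus has $P_{i,i-1}=1$, $P_{i,i+1}=-1$ and zeros elsewhere. It is antisymmetric, and each of its columns sums to zero.

\subsubsection{Dynamic payoff matrix}
Fix $\mu\geq 0$. Let $x_i$ be the share of species $i$, and let $w_i$ be the weight of the environment that favors it. In the model of \cite{mai}, the payoff of species $i$ against species $j$ is $P_{ij}+\mu(w_i-w_j)$, and that of environment $i$ against environment $j$ is $x_j-x_i$. The dynamics is
\begin{equation}\label{eq:dynamics}
x_i'=x_is_i,\qquad w_i'=w_iq_i\qquad (1\leq i\leq n),
\end{equation}
with growth rates
\begin{equation}\label{eq:rates}
s_i=\sum_j\bigl(P_{ij}+\mu(w_i-w_j)\bigr)x_j,\qquad q_i=\sum_j(x_j-x_i)w_j.
\end{equation}

\smallskip
\noindent
\textbf{Notation:} We write $\Delta_n$ for the set of probability vectors in $\mathbb{R}^n$, and $\mathrm{int}(\Delta_n)$ for those with positive coordinates. The state space is $\MM=\mathrm{int}(\Delta_n)\times\mathrm{int}(\Delta_n)$. On any affine space, $\nu$ denotes Lebesgue measure of the dimension of that space. In particular, the boundary of $\Delta_n\times\Delta_n$ is $\nu$-null.

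\section{Preliminaries}
\subsection{Dynamical Systems}
We use two classical theorems, versions of which also underlie \cite{mai}. Let $\mathcal{S}$ be an open subset of a finite-dimensional real affine space. Let $f$ be a smooth vector field on $\mathcal{S}$ whose flow $\phi_t:\mathcal{S}\to\mathcal{S}$ exists for all $t\in\mathbb{R}$. A Borel measure $m$ is \emph{invariant} if $m(\phi_t(B))=m(B)$ for all $t$ and all Borel sets $B$. A point $\yy$ is \emph{recurrent} if $\phi_{t_k}(\yy)\to\yy$ for some sequence $t_k\to\infty$.

\begin{theorem}[\textbf{Liouville}, see \cite{kh}]\label{thm:liouville}
If $\rho:\mathcal{S}\to(0,\infty)$ is smooth and $\nabla\cdot(\rho f)=0$, then the measure $\rho\,d\nu$ is invariant.
\end{theorem}

\begin{theorem}[\textbf{Poincar\'e recurrence} \cite{poincare,kh}]\label{thm:poincare}
If $m$ is a finite invariant measure, then $m$-almost every point of $\mathcal{S}$ is recurrent.
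\end{theorem}

\subsection{Replicator Dynamics}
From now on $f=(x_1s_1,\dots,x_ns_n,w_1q_1,\dots,w_nq_n)$ is the polynomial vector field on $\mathbb{R}^{2n}$ given by (\ref{eq:rates}). Both payoff matrices are antisymmetric, so
\begin{equation}\label{eq:tangent}
\sum_i x_is_i=\sum_i w_iq_i=0\qquad\text{on all of }\mathbb{R}^{2n}.
\end{equation}
Hence $\sum_i x_i$ and $\sum_i w_i$ are constant along solutions. Positive coordinates stay positive, since $x_i(t)=x_i(0)\exp\int_0^t s_i$ and similarly for $w_i$. A solution that starts in the bounded set $\MM$ therefore stays in $\MM$ and exists for all $t\in\mathbb{R}$.

\section{Our results}
We first prove the theorem of Mai et al.

\begin{theorem}\label{thm:main}
Let $n\geq3$ and $\mu>0$. Then $\nu$-almost every point of $\MM$ is recurrent under the dynamics (\ref{eq:dynamics}).
\end{theorem}

\begin{definition}[\textbf{Dirichlet density}]
For $\xx,\ww\in(0,\infty)^n$, let $\rho(\xx,\ww)=\prod_i w_i^{\mu-1}$.
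\end{definition}

\begin{lemma}\label{lem:invariant}
The measure $\rho\,d\nu$ on $\MM$ is invariant under the dynamics (\ref{eq:dynamics}).
\end{lemma}
\begin{proof}
Treat the $2n$ coordinates as independent variables. The terms with $j=i$ in (\ref{eq:rates}) vanish, so $s_i$ does not depend on $x_i$ and $q_i$ does not depend on $w_i$. Thus $\rho x_is_i$ is proportional to $x_i$ as a function of $x_i$, and $\rho w_iq_i$ is proportional to $w_i^{\mu}$ as a function of $w_i$. This gives
\[
\frac{\partial(\rho x_is_i)}{\partial x_i}=\rho s_i,\qquad
\frac{\partial(\rho w_iq_i)}{\partial w_i}=\mu\rho q_i.
\]
Summing over $i$,
\begin{equation}\label{eq:divergence}
\frac{\nabla\cdot(\rho f)}{\rho}=\sum_i(s_i+\mu q_i)=\sum_{i,j}P_{ij}x_j+\mu\sum_{i,j}(w_ix_j-w_jx_i)=0,
\end{equation}
because the columns of $\PP$ sum to zero and $w_ix_j-w_jx_i$ is antisymmetric in $i,j$.

By (\ref{eq:tangent}), the field $\rho f$ takes all its values in the linear subspace $T$ parallel to $\MM$. Its Jacobian therefore maps $\mathbb{R}^{2n}$ into $T$, and so has the same trace as its restriction to $T$. That is, the divergence within $\MM$ equals the one just computed, and Theorem \ref{thm:liouville} applies.
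\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The invariant measure $\rho\,d\nu$ is finite, since $\rho$ does not depend on $\xx$ and, for $\mu>0$, Dirichlet's integral is
\[
\int_{\Delta_n}\prod_i w_i^{\mu-1}\,dw_1\cdots dw_{n-1}=\frac{\Gamma(\mu)^n}{\Gamma(n\mu)}<\infty.
\]
By Theorem \ref{thm:poincare}, the non-recurrent points form a null set for $\rho\,d\nu$. As $\rho>0$, they form a null set for $\nu$.
\end{proof}

It remains to consider the degenerate case in which the environment has no effect on the population.

\begin{theorem}\label{thm:zero}
Let $n\geq 3$ and $\mu=0$. If $n$ is odd, then $\nu$-almost every point of $\MM$ is recurrent under the dynamics (\ref{eq:dynamics}). If $n$ is even, then some nonempty open subset of $\MM$ contains no recurrent point.
\end{theorem}
\begin{proof}
On $\MM$ the dynamics now reads
\begin{equation}\label{eq:zero}
(\log x_i)'=x_{i-1}-x_{i+1},\qquad (\log w_i)'=\ww^{\top}\xx-x_i.
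\end{equation}

Let $n$ be odd. The vector $\xx$ evolves on its own, and as in Lemma \ref{lem:invariant} its vector field has divergence $\sum_i s_i=0$ within $\mathrm{int}(\Delta_n)$. By Theorems \ref{thm:liouville} and \ref{thm:poincare}, applied with density $1$, for almost every $\xx(0)$ there are times $t_k\to\infty$ with $\xx(t_k)\to\xx(0)$. Take any $\ww(0)\in\mathrm{int}(\Delta_n)$. By (\ref{eq:zero}), each $x_iw_{i-1}/w_{i+1}$ is constant in time, so each ratio $w_{i+1}/w_{i-1}$ tends to its initial value along $t_k$. Since $n$ is odd, steps of length two connect all indices, and the same holds for every ratio $w_j/w_i$. Hence $w_i=1/\sum_j(w_j/w_i)$ tends to $w_i(0)$ along $t_k$, for every $i$.

Let $n=2\ell$ be even. By (\ref{eq:zero}), the geometric mean $G=(x_1x_3\cdots x_{n-1})^{1/\ell}$ is constant in time. Consider the open subset of $\MM$ where $2\ell G>1$. It is nonempty: take $x_i=3/(2n)$ for odd $i$ and $x_i=1/(2n)$ for even $i$. Along a trajectory starting in this set, the AM--GM inequality gives
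\[
\Bigl(\sum_{i=1}^n(-1)^i\log w_i\Bigr)'=2\sum_{i\text{ odd}}x_i-1\geq 2\ell G-1>0.
\]
A continuous function on $\MM$ thus tends to infinity along the trajectory, so the starting point is not recurrent.
\end{proof}

\section{Discussion}\label{sec:discussion}
The density $\rho$ can be read off from the ingredients of the original proof. The volume used in \cite{mai} has density $\prod_i(x_iw_i)^{-1}$ on $\MM$, and the constant of motion there is $H=-\sum_i\log x_i-\mu\sum_i\log w_i$. Multiplying that density by the Gibbs factor $e^{-H}$ gives $\rho$. The product is easier to verify than the two factors: the vanishing of the sum in (\ref{eq:divergence}) is just the identity $H'=0$, and the separate computation for the volume never arises.

The exponent has to be matched to $\mu$. For the Shahshahani density $\sigma=\prod_i(x_iw_i)^{-1/2}$ of \cite{legacci}, the same differentiation gives, on $\MM$,
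\[
\frac{\nabla\cdot(\sigma f)}{\sigma}=\frac12\sum_i(s_i+q_i)=\frac{1-\mu}{2}\,\bigl(n\,\ww^{\top}\xx-1\bigr),
\]
which vanishes identically only for $\mu=1$.

Finally, the argument does not rely on the cyclic structure of RPS. Let $\PP$ be any antisymmetric matrix whose column sums $c_1,\dots,c_n$ satisfy $\mu+c_i>0$ for all $i$, and use the integrable density $\prod_i w_i^{\mu+c_i-1}$. Since $\sum_i c_i=0$, on $\MM$ the sum in (\ref{eq:divergence}) becomes
\[
\sum_i\bigl(s_i+(\mu+c_i)q_i\bigr)=\sum_i c_ix_i+\sum_i c_i\bigl(\ww^{\top}\xx-x_i\bigr)=0.
\]
So almost every point is recurrent for these games as well, which recovers a further case of the theorem of Skoulakis et al.\ \cite{skoulakis}.

\end{document}
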